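# The Cost of Permutation Equivariant Layers for Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric tensor of order $k$ in $n$ dimensions has $N=\binom{n+k-1}{k}$ free entries, and the linear permutation equivariant layers on these tensors have been characterised in full. However, the number of weights in such a layer grows superpolynomially with $k$, and the least cost of applying one is not known. In this paper, we determine this cost up to a constant factor, for all $k=O(n)$, among the linear implementations that themselves respect the permutation symmetry. The cost has a phase transition at $k/(n-1)=0.2136\ldots$ Up to this point it is $\Theta(kN)$. Beyond it, the cost is $\Theta(kN+k^{\gamma}N/\sqrt{\log k})$, where $\gamma>1$ is given explicitly by Euler's product. The upper bound comes from a single explicit circuit. The lower bound holds for almost every layer, at any depth, and with arbitrary permutation representations as intermediate spaces.

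## 1. Introduction

Equivariant neural networks use the symmetries of a problem to share weights (Cohen & Welling, 2016; Zaheer et al., 2017; Maron et al., 2019). Sharing weights can also save computation. For example, a Deep Sets layer has a dense $n\times n$ weight matrix, but it can be applied in $O(n)$ operations by computing one sum and broadcasting it.

In this paper, we ask how large this saving can be for symmetric tensors. Pearce-Crump (2025) characterised the linear $S_n$-equivariant maps from $S^k(\mathbb R^n)$ to $S^l(\mathbb R^n)$ using an orbit basis and a diagram basis. Both are indexed by the $p_n(k,l)$ bipartitions of $(k,l)$ that have at most $n$ blocks. The same work introduced map labels, which apply each diagram basis matrix without storing it. This removes the weight matrix from memory, but the basis matrices are still applied one at a time. For $n\ge 2k$ there are $p_n(k,k)=e^{\Theta(k^{2/3})}$ of them (Auluck, 1953).

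It is therefore natural to ask how much work can be shared between the basis matrices, and whether a different basis would allow more. Map labels treat all $n$ coordinates alike, as do implementations that are built from sums over indices, diagonals and broadcasts. We call any linear computation with this property an *equivariant circuit*, and we find the size of the best one.

To state the result, let

$$
N_k=\binom{n+k-1}{k},\qquad q=\frac{k}{n+k-1},\qquad \phi(x)=\prod_{j\ge1}(1-x^j),\qquad \gamma=\frac{\log\phi(\sqrt q)}{\log\sqrt q}. \tag{1}
$$

We show that, for $2\le k=O(n)$, the size that is sufficient for every layer on $S^k(\mathbb R^n)$, and necessary for almost every layer, is

$$
\Theta\left(\Bigl(k+\frac{k^{\gamma}}{\sqrt{\log k}}\Bigr)N_k\right). \tag{2}
$$

The exponent $\gamma$ increases from $0$ to $\infty$ with $q$. It equals $1$ when $\sqrt q$ is the fixed point $0.4196\ldots$ of $\phi$, that is, when $k/(n-1)$ equals $\rho_*=0.2136\ldots$ Some rounded values are given below.

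| $k/(n-1)$ | $1/5$ | $\rho_*$ | $1/4$ | $1/3$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $\gamma$ | $0.92$ | $1$ | $1.22$ | $1.79$ | $3.19$ | $9.47$ |

Below the threshold, an entire layer costs only a constant multiple of what it costs to sum out one index directly. Above it, the cost per entry is a power of $k$ whose exponent grows without bound as $k/n$ increases.

We obtain the upper bound from a third basis, indexed by pairs of tableaux, whose elements can share their intermediate results. For the lower bound, the main new ingredient is a theorem about subgroups of $S_n$. It says that, if a partition has geometrically decreasing parts, then the Young permutation module is the smallest permutation representation containing its Specht module, up to a constant factor.

## 2. Related Work

Three lines of research are relevant to ours.

**Efficient Equivariant Layers.** For ordinary tensor powers, Pan & Kondor (2022) organised permutation equivariant layers into sums, transfers and broadcasts. Godfrey et al. (2023) derived these operations from the diagram basis, and Pearce-Crump & Knottenbelt (2024) factored individual diagrams to speed up multiplication. Zhao et al. (2026) accelerated layers for cyclic groups with the Fourier transform. Fast transforms are also known for $S_n$ (Clausen, 1989) and for functions on subsets (Björklund et al., 2008; Iglesias & Natale, 2022). The latter correspond to the entries of a symmetric tensor that have no repeated index. Our phase transition is caused by the remaining entries. We know of no earlier matching bounds for layers on symmetric powers.

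**Symmetric Circuits.** Our model is the linear case of the symmetric arithmetic circuits of Dawar & Wilsenach (2020), whose expressive power was studied further by Dawar et al. (2025). Following an alternating subgroup through a circuit, as we do in Proposition 6.1, is the idea behind the support theorems of that area (Anderson & Dawar, 2017). Those theorems are mainly used to separate polynomial from superpolynomial size. We need estimates that are accurate to a constant factor for circuits whose size is exponential in $n$.

**Representations of the Symmetric Group.** Bastías et al. (2024) decomposed $S^k(\mathbb R^n)$ into Specht modules and gave a Robinson–Schensted–Knuth correspondence for bipartitions. Our basis is the codeterminant basis of the Schur algebra (Green, 1993), restricted to symmetric powers. The basis is classical; our contribution is the circuit that evaluates it and the proof that this circuit is optimal. Amrutha et al. (2024) determined which cyclic subgroups fix a vector in a given Specht module, whereas we bound the order of all subgroups that do so. Our proof uses an argument of Bochert (1889) and an entropy inequality of Ho & Verdú (2010).

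## 3. Symmetric Powers and Equivariant Circuits

We write $[n]=\{1,\dots,n\}$ and $V_k=S^k(\mathbb R^n)$. The standard basis of $V_k$ is indexed by the multisets of size $k$ in $[n]$. We record a multiset by its vector of multiplicities $w\in\{0,1,2,\dots\}^n$, which we call a **word**. Its entries are **letters**, and their sum is its **degree**. The group $S_n$ permutes the positions of the letters. There are $N_t=\binom{n+t-1}{t}$ words of degree $t\ge0$, and we set $N_t=0$ for $t<0$.

The **type** of a word is $\mu=(\mu_0,\mu_1,\dots)$, where $\mu_i$ is the number of letters equal to $i$. We put $\deg\mu=\sum_i i\mu_i$ and $\mu!=\prod_i\mu_i!$. The words of type $\mu$ span the Young permutation module $M^\mu$, of dimension $\binom n\mu=n!/\mu!$. Hence

$$
V_k=\bigoplus_{\deg\mu=k}M^\mu .
$$

**Example 3.1.** For $n=5$, the tensor entry $T_{1,1,2,4}$ is indexed by the word $(2,1,0,1,0)$, which has degree $4$ and type $(2,2,1)$.

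We number the parts of a partition $\lambda\vdash n$, and the rows of its diagram, from $0$. We write $[\lambda]\subseteq M^\lambda$ for the Specht module, which is absolutely irreducible, and $d_\lambda$ for its dimension. All tableaux are semistandard, with entries in $\{0,1,2,\dots\}$, and the type of a tableau counts its entries.

We use standard facts from James (1978) and Sagan (2001). In particular, **Young's rule** says that the multiplicity of $[\lambda]$ in $M^\mu$ is the number of tableaux of shape $\lambda$ and type $\mu$. For a partition $\mu$, this number is non-zero exactly when $\lambda$ dominates $\mu$, and it is $1$ when $\lambda=\mu$.

Let $\mathcal T_k(\lambda)$ be the set of tableaux of shape $\lambda$ whose entries sum to $k$. Then $m_k(\lambda)=|\mathcal T_k(\lambda)|$ is the multiplicity of $[\lambda]$ in $V_k$.

**Definition 3.2.** An **equivariant circuit** from $V_k$ to $V_l$ is a finite directed acyclic multigraph with real edge weights, together with an action of $S_n$ on its vertices and edges that preserves incidence, directions and weights. Its vertices are called **gates**.

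There is an input gate, with no incoming edges, for each word of degree $k$, and a separate output gate for each word of degree $l$. The group permutes these gates as it permutes the words. Every non-input gate computes the weighted sum of the values on its incoming edges.

The **size** of a circuit is its number of edges. The **cost** $C(W)$ of a layer $W\in\operatorname{Hom}_{S_n}(V_k,V_l)$ is the least size of an equivariant circuit that computes $W$.

Equivalently, the $(u,w)$-entry of the computed matrix is the sum, over all paths from input $w$ to output $u$, of the product of the weights on the path.

Running a circuit takes one multiplication and at most one addition for each edge. There is no restriction on the depth or on how $S_n$ acts on the intermediate gates, and the weights may depend on $W$ in any way. The model therefore includes multiplication by the weight matrix, map labels, and deep linear networks on arbitrary permutation representations. It excludes algorithms that rely on an ordering of $[n]$, such as the usual fast Fourier transforms.

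Throughout, "almost every" refers to Lebesgue measure on $\operatorname{Hom}_{S_n}(V_k,V_l)$. We fix a constant $R\ge1$. Unless we say otherwise, asymptotic statements are for $n\ge2$ and $2\le k\le Rn$, with implied constants that depend only on $R$.

## 4. Tableau Basis of $\operatorname{Hom}_{S_n}(S^k(\mathbb R^n),S^l(\mathbb R^n))$

We begin by associating a matrix with each tableau.

**Definition 4.1.** Let $P\in\mathcal T_k(\lambda)$, and let $p_{ij}$ be the number of entries $j$ in row $i$. Note that $p_{ij}=0$ for $j<i$. The **pooling matrix** $A_P:V_k\to M^\lambda$ has $(u,w)$-entry $1$ if, for all $i$ and $j$, exactly $p_{ij}$ positions $v$ satisfy $(u_v,w_v)=(i,j)$. Its other entries are $0$.

The transpose $A_P^\top$ is the semistandard homomorphism of $P$. Let $\iota_P$ be its restriction to $[\lambda]$. The semistandard basis theorem (Sagan, 2001, Theorem 2.10.1) says that the maps $\iota_P$, for $P$ of shape $\lambda$ and type $\mu$, form a basis of $\operatorname{Hom}_{S_n}([\lambda],M^\mu)$.

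**Proposition 4.2** (cf. Green, 1993)**.** *The matrices $A_Q^\top A_P$, where $\lambda\vdash n$, $P\in\mathcal T_k(\lambda)$ and $Q\in\mathcal T_l(\lambda)$, form a basis of $\operatorname{Hom}_{S_n}(V_k,V_l)$. We call it the **tableau basis**.*

*Proof.* By Schur's lemma, the dimension of this space is $\sum_\lambda m_k(\lambda)m_l(\lambda)$, so it is enough to prove linear independence.

Suppose that there is a non-trivial relation. Among the shapes that appear in it, choose $\lambda$ minimal in dominance order. Then $[\lambda]$ does not occur in $M^\nu$ for any other shape $\nu$ that appears. Hence only the terms of shape $\lambda$ survive on the $[\lambda]$-isotypic component of $V_k$.

Since $[\lambda]$ occurs once in $M^\lambda$, these terms act there as $\iota_Q\iota_P^\top$. The maps $\iota_P^\top$ form a basis of $\operatorname{Hom}_{S_n}(V_k,[\lambda])$, and the maps $\iota_Q$ form a basis of $\operatorname{Hom}_{S_n}([\lambda],V_l)$. Their composites are linearly independent by Schur's lemma, which is a contradiction. ∎

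**Example 4.3.** Take $n=3$, $k=2$ and $l=1$, and separate the rows of a tableau by a slash. The tableaux with sum $2$ are $002$, $011$, $00/2$ and $01/1$. Their pooling matrices send $T$ to

$$
\sum_j T_{j,j},\qquad \sum_{i<j}T_{i,j},\qquad (T_{i,i})_i,\qquad \Bigl(\sum_{j\ne i}T_{i,j}\Bigr)_i,
$$

respectively. The tableaux with sum $1$ are $001$, whose transposed matrix broadcasts a scalar, and $00/1$, whose matrix is the identity. Pairing equal shapes gives $p_3(2,1)=4$ basis elements.

## 5. Computing with the Tableau Basis

For $i<j$, the **move** $\partial_{ij}$ sends a word to the sum of all words that can be obtained by changing one letter $j$ into $i$. The **move list** of a tableau $P$ contains $p_{ij}$ copies of $\partial_{ij}$ for each $i<j$, ordered first by increasing $j$ and then by increasing $i$.

When the moves are applied in this order, no position is changed twice. Indeed, a letter that is produced by $\partial_{ij}$ is less than $j$, and later moves only change letters that are at least $j$. Hence, on the words that have the same type as $P$, the list computes

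$$
\Bigl(\prod_{i<j}p_{ij}!\Bigr)A_P. \tag{3}
$$

Many lists begin in the same way, and so we evaluate each common prefix only once.

> **Procedure: The Tableau Circuit from $V_k$ to $V_l$.**
>
> 1. **Pool.** A *state* is a type $\mu$ of degree $k$, together with a prefix of the move list of some tableau of type $\mu$. Give each state one gate for every word of the type that the prefix produces from $\mu$. The states with empty prefix hold the inputs. Compute every other state from its predecessor by applying the last move, using edges of weight $1$.
> 2. **Broadcast.** Build the same circuit for degree $l$ and reverse all of its edges. The states with empty prefix now hold the outputs.
> 3. **Mix.** For each pair $P\in\mathcal T_k(\lambda)$ and $Q\in\mathcal T_l(\lambda)$, take the state for the full list of $P$ in Step 1 and the state for the full list of $Q$ in Step 2. Join the gates that carry the same word by edges with a common weight $\omega_{P,Q}$.

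By (3) and Proposition 4.2, every layer is computed by this circuit for exactly one choice of the weights $\omega_{P,Q}$. They can therefore be used directly as the trainable parameters.

**Example 5.1.** In Example 4.3, the move list of $01/1$ is $(\partial_{01})$, and that of $011$ is $(\partial_{01},\partial_{01})$. The circuit computes the off-diagonal row sums once, and then adds them together to obtain $2!\sum_{i<j}T_{i,j}$.

**Proposition 5.2.** *For $k=l$, the pooling and broadcasting stages have $O((k+k^{3\gamma/4})N_k)$ edges. The mixing stage has*

$$
\Phi_k:=\sum_{\lambda\vdash n}m_k(\lambda)^2\binom n\lambda
=O\left(\Bigl(k+\frac{k^\gamma}{\sqrt{\log k}}\Bigr)N_k\right) \tag{4}
$$

*edges.*

The proof is in Appendix A. The order of the moves matters: small letters are common, so the moves that change them are expensive, and we make these moves while there are still few states.

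For general $k$ and $l$, the mixing stage has at most $(\Phi_k+\Phi_l)/2$ edges. This gives the following.

**Corollary 5.3.** *If $2\le k,l\le\rho_*(n-1)$, then the tableau circuit has size $O(kN_k+lN_l)$, with an absolute implied constant.*

## 6. Lower Bounds

We give two lower bounds, one for each term in (2). The first counts gates that have many outgoing edges.

**Proposition 6.1.** *If $2\le k\le n/4$, then almost every $W\in\operatorname{Hom}_{S_n}(V_k,V_k)$ satisfies $C(W)\ge\frac{3}{10}kN_k$.*

*Proof.* Take a circuit that computes $W$. Call a gate a *hub* if it has at least $n-k$ outgoing edges, and let $\mathcal H$ be the set of hubs.

Let $w$ be an input word, and let $Z$ be the set of positions where it is zero. Then $|Z|\ge n-k\ge6$, so $\operatorname{Alt}(Z)$ has no non-trivial action on fewer than $n-k$ points. If this group fixes a gate that is not a hub, then it fixes every outgoing edge of that gate. Hence it fixes every gate on a path from $w$ that avoids the hubs. An output word at the end of such a path is constant on $Z$, and so it is zero on $Z$, since $|Z|>k$.

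Let $V_{k,b}$ be the span of the words of degree $k$ that have exactly $b$ non-zero letters. We have shown that every path from $V_{k,b}$ to $V_{k,b+1}$ meets a hub. By cutting each path at its first hub, we see that the block of $W$ from $V_{k,b}$ to $V_{k,b+1}$ factors equivariantly through $\mathbb R^{\mathcal H}$.

For almost every $W$, these blocks have the largest possible rank on every isotypic component. The multiplicity of any $[\lambda]$ in $\mathbb R^{\mathcal H}$ is then at least the smaller of its multiplicities in $V_{k,b}$ and $V_{k,b+1}$.

Now let $1\le b\le k-1$, $\nu\vdash b$ and $\lambda=(n-b,\nu)$. Let $r_\nu$ be the number of tableaux of shape $\nu$ whose entries are positive and sum to $k-1$. Each of these gives two elements of $\mathcal T_k(\lambda)$:

- place a row of zeros on top, and add $1$ to the last entry of the last row;
- place the row $0\cdots01$ on top.

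Both constructions are injective, and they give $b$ and $b+1$ non-zero entries, respectively. By Young's rule, $[\lambda]$ occurs at least $r_\nu$ times in $\mathbb R^{\mathcal H}$.

Write $\nu'_1,\nu'_2,\dots$ for the column lengths of $\nu$. The hook length formula gives

$$
d_\lambda=\binom nb d_\nu\prod_{j=1}^{b}\Bigl(1-\frac{\nu'_j}{n-b-j+1+\nu'_j}\Bigr)
\ge\binom nb d_\nu\Bigl(1-\frac b{n-2b}\Bigr)\ge\frac12\binom nb d_\nu .
$$

By Young's rule again, $\sum_{\nu\vdash b}r_\nu d_\nu$ counts the words of length $b$ and degree $k-1$ whose letters are all positive. Summing over $b$ gives $|\mathcal H|\ge N_{k-1}/2$. The size of the circuit is therefore at least

$$
\frac{n-k}{2}N_{k-1}=\frac{n-k}{2(n+k-1)}\,kN_k\ge\frac3{10}kN_k. \qquad ∎
$$

The second bound rests on the observation that a weight can only affect an irreducible representation if it is shared between sufficiently many edges.

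**Definition 6.2.** Let $\delta_\lambda$ be the least size of an $S_n$-set whose permutation representation contains $[\lambda]$. By Frobenius reciprocity, this is the least index of a subgroup that fixes a non-zero vector of $[\lambda]$.

**Proposition 6.3.** *For all $n$, $k$ and $l$, almost every $W\in\operatorname{Hom}_{S_n}(V_k,V_l)$ satisfies*

$$
C(W)\ge\sum_{\lambda\vdash n}m_k(\lambda)m_l(\lambda)\,\delta_\lambda. \tag{5}
$$

*Proof.* There are countably many circuits once their weights are forgotten. It is enough to fix one whose size is less than the right hand side of (5), and to show that the layers it computes form a null set.

Let $e(d)$ be the number of edge orbits of size at least $d$, so that the size is $\sum_{d\ge1}e(d)$. For some $d$, we must have

$$
e(d)<\sum_{\lambda:\ \delta_\lambda\ge d}m_k(\lambda)m_l(\lambda)=\dim\operatorname{Hom}_{S_n}(U,V_l), \tag{6}
$$

where $U$ is the sum of the isotypic components of $V_k$ with $\delta_\lambda\ge d$.

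No path uses two edges from the same orbit, because automorphisms preserve the length of the longest path that ends at a gate. Hence, as a function of the weight $\omega$ on an orbit $O$, the computed layer has the form $W_0+\omega BA$. Here $A:V_k\to\mathbb R^O$ and $B:\mathbb R^O\to V_l$ are equivariant, and none of $W_0$, $A$ and $B$ depends on $\omega$. If $|O|<d$, then $A$ vanishes on $U$.

The restriction of the layer to $U$ is thus a polynomial function of only $e(d)$ weights. By (6), the possible restrictions form a null set, and so do the possible layers. ∎

The sums in (4) and (5) differ only in that $\binom n\lambda$ is replaced by $\delta_\lambda$. These numbers can be far apart: for the sign representation they are $n!$ and $2$. We show that they are comparable for the shapes that determine the cost.

**Definition 6.4.** Let $0<\theta<1$ and $L\ge0$. A partition $\lambda$ is **$(\theta,L)$-steep** if, for every $i$, either $\lambda_{i+1}\le\theta\lambda_i$ or $\sum_{j\ge i}\lambda_j\le L$.

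**Theorem 6.5.** *For all $\theta$ and $L$ there is a constant $B$ with the following property. If $\lambda\vdash n$ is $(\theta,L)$-steep and $H\le S_n$ fixes a non-zero vector of $[\lambda]$, then $|H|\le B\,\lambda!$. Consequently,*

$$
\frac1B\binom n\lambda\le\delta_\lambda\le\binom n\lambda .
$$

**Proposition 6.6.** *There are $\theta$ and $L$, depending only on $R$, such that, for $q\ge1/6$ and sufficiently large $n$,*

$$
\sum_{\lambda\ (\theta,L)\text{-steep}}m_k(\lambda)^2\binom n\lambda=\Omega\Bigl(\frac{k^\gamma}{\sqrt{\log k}}N_k\Bigr).
$$

We prove these two results in Appendices B and C.

## 7. The Optimal Cost

Putting the preceding sections together gives our main result.

**Theorem 7.1.** *For every $R\ge1$ there are constants $C_1,C_2>0$ such that the following holds for all $n\ge2$ and $2\le k\le Rn$, with $\gamma$ as in (1).*

1. *The tableau circuit computes every layer in $\operatorname{Hom}_{S_n}(S^k(\mathbb R^n),S^k(\mathbb R^n))$, and its size is at most $C_2\,(k+k^\gamma/\sqrt{\log k})\,N_k$.*
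2. *For almost every such layer, every equivariant circuit that computes it has size at least $C_1\,(k+k^\gamma/\sqrt{\log k})\,N_k$.*

*Proof.* Part 1 follows from Proposition 5.2, since $k^{3\gamma/4}\le\max(k,k^{\gamma-1/3})$.

For Part 2, we may assume that $n$ is large, because there are only finitely many other pairs $(n,k)$ and every non-zero layer has positive cost.

If $q\le1/6$, then $k\le n/4$ and $\gamma<1$, so Proposition 6.1 suffices.

If $q\ge1/6$, then Proposition 6.3, Theorem 6.5 and Proposition 6.6 give the bound $\Omega(k^\gamma N_k/\sqrt{\log k})$. When $k\le n/4$, Proposition 6.1 supplies the other term. When $k>n/4$, we have $q>1/5$, so $\gamma$ exceeds $1$ by a fixed amount and the other term is absorbed. ∎

**Remark 7.2.** Above the threshold, the assumption of equivariance in Part 2 cannot be dropped. Fix $\rho>\rho_*$ and let $k=\lfloor\rho(n-1)\rfloor$. For each $\lambda$, the mixing stage multiplies an $m\times m$ matrix by an $m\times\binom n\lambda$ matrix, where $m=m_k(\lambda)$. The algorithm of Strassen (1969) does this in $O(m^{1.81}\binom n\lambda+m^{2.81})$ operations.

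The second terms sum to at most $p_n(k,k)^2=e^{O(k^{2/3})}=o(N_k)$. By Hölder's inequality, the first terms sum to at most $\Phi_k^{0.81}\Psi^{0.19}$, where $\Psi=\sum_\lambda m_k(\lambda)\binom n\lambda$. Now $\Psi$ is at most the number of pooling gates, which is $O((k+k^{3\gamma/4})N_k)$. Hence every layer can be applied in $O(k^{\gamma-\eta}N_k)$ operations, for some $\eta=\eta(\rho)>0$. In this range, breaking the symmetry inside the implementation provably saves a power of $k$.

## 8. Conclusion

We determined the cost of a permutation equivariant layer on symmetric tensors, up to a constant factor, for equivariant implementations and all orders $k=O(n)$. The tableau basis attains this cost. No other basis, and no choice of depth or intermediate permutation representations, can improve on it by more than a constant factor for almost every layer. Our results count operations, and we have not measured running times on hardware. The optimal cost for implementations that break the symmetry remains open.

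## References

Amrutha, P., Prasad, A., and Velmurugan, S. Existence of elementwise invariant vectors in representations of symmetric groups. *Algebraic Combinatorics*, 7(4):915–929, 2024.

Anderson, M. and Dawar, A. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60, 2017.

Auluck, F. C. On partitions of bipartite numbers. *Mathematical Proceedings of the Cambridge Philosophical Society*, 49(1):72–83, 1953.

Bastías, K. O., Martin, P., and Ryom-Hansen, S. On the spherical partition algebra, 2024. arXiv:2402.01890.

Björklund, A., Husfeldt, T., Kaski, P., and Koivisto, M. The fast intersection transform with applications to counting paths, 2008. arXiv:0809.2489.

Bochert, A. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Mathematische Annalen*, 33, 1889.

Clausen, M. Fast generalized Fourier transforms. *Theoretical Computer Science*, 67, 1989.

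Cohen, T. and Welling, M. Group equivariant convolutional networks. In *ICML*, 2016.

Dawar, A. and Wilsenach, G. Symmetric arithmetic circuits. In *ICALP*, 2020.

Dawar, A., Pago, B., and Seppelt, T. Symmetric algebraic circuits and homomorphism polynomials, 2025. arXiv:2502.06740.

Godfrey, C., Rawson, M. G., Brown, D., and Kvinge, H. Fast computation of permutation equivariant layers with the partition algebra, 2023. arXiv:2303.06208.

Green, J. A. Combinatorics and the Schur algebra. *Journal of Pure and Applied Algebra*, 88, 1993.

Ho, S.-W. and Verdú, S. On the interplay between conditional entropy and error probability. *IEEE Transactions on Information Theory*, 56, 2010.

Iglesias, R. and Natale, M. A fast Fourier transform for the Johnson graph. *Journal of Fourier Analysis and Applications*, 28, 2022.

James, G. D. *The Representation Theory of the Symmetric Groups*. Springer, 1978.

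Maron, H., Ben-Hamu, H., Shamir, N., and Lipman, Y. Invariant and equivariant graph networks. In *ICLR*, 2019.

Pan, H. and Kondor, R. Permutation equivariant layers for higher order interactions. In *AISTATS*, 2022.

Pearce-Crump, E. Permutation equivariant neural networks for symmetric tensors. In *ICML*, 2025. arXiv:2503.11276.

Pearce-Crump, E. and Knottenbelt, W. J. A diagrammatic approach to improve computational efficiency in group equivariant neural networks, 2024. arXiv:2412.10837.

Rogozin, B. A. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6, 1961.

Sagan, B. E. *The Symmetric Group*. Springer, second edition, 2001.

Strassen, V. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep Sets. In *NeurIPS*, 2017.

Zhao, Z., Wang, J., Xie, Q., Lin, H., Zhang, L., Meng, D., and Xu, Z. Flash EQ-Linear: Accelerating equivariant linear layers via group-wise discrete Fourier transform, 2026. arXiv:2607.21271.

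## A. The Size of the Tableau Circuit

We first introduce some notation, which is also used in Appendix C. Since $k\le Rn$, the number $q$ is bounded away from $1$.

Let $F=1/\phi$ be the generating function for integer partitions, and put

$$
G=F(\sqrt q)^2=q^{-\gamma}=O(1).
$$

Let $a_h(s)$ be the coefficient of $z^s$ in $F(z)^h$. It counts the $h$-tuples of partitions of total size $s$. Equivalently, it counts the arrays of non-negative integers $(p_{ij})$, indexed by $0\le i<h$ and $j>i$, with $\sum(j-i)p_{ij}=s$.

Let $Y_0,Y_1,\dots$ be independent random variables with $\Pr[Y_i=s]=a_1(s)q^{s/2}/F(\sqrt q)$, and let $Z_h=Y_0+\dots+Y_{h-1}$. Then

$$
a_h(s)^2q^s=G^h\Pr[Z_h=s]^2. \tag{7}
$$

Let $c$ be the least integer with $nq^c\le1$. Since $1<nq\le k$, we have $c\ge2$ and $q^{-(c-2)}<k$. Hence

$$
c=O(\log k),\qquad n^\gamma\le G^c=O(k^\gamma). \tag{8}
$$

Finally, put $\beta_h=\prod_{0\le i<h}\min(1,nq^i)$. We have $\beta_h\le1$ and $\beta_{c+t}\le q^{t(t-1)/2}$. For any bounded $\kappa\ge1$, it follows that

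$$
\sum_{t\ge0}(1+t)\,\kappa^t\beta_{c+t}=O(1). \tag{9}
$$

**Lemma A.1.** *For $s\ge0$, at most $\beta_hq^sN_k$ words of degree $k-s$ contain all of the letters $0,\dots,h-1$.*

*Proof.* For $1\le t\le k$ we have $N_{t-1}/N_t=t/(n+t-1)\le q$, so $N_{k-t}\le q^tN_k$ for all $t\ge0$. Let $J$ be the set of letters $i<h$ with $nq^i<1$. For each $i\in J$, record one position that holds $i$, and replace the letter there by $0$. This encodes the word as one of at most

$$
n^{|J|}N_{k-s-\sum_{i\in J}i}\le\beta_hq^sN_k
$$

possibilities. ∎

*Proof of Proposition 5.2.* The pooling and broadcasting stages have the same size, so we consider pooling and mixing.

**Pooling.** Consider an edge that belongs to a move $\partial_{ij}$. Record $i$ and $j$, the source word $w$, the position $v$ that is changed, and the array $(p'_{ab})$ that counts the earlier moves $\partial_{ab}$. These data determine the edge. Indeed, the array determines the prefix, and undoing the prefix recovers the initial type from $w$.

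Let $s=\sum(b-a)p'_{ab}$, so that $w$ has degree $k-s$. Let $h\ge0$ be the least integer such that $p'_{ab}=0$ for all $a\ge h$. Then $h\le j$.

We claim that $w$ contains all of the letters $0,\dots,h-1$. Assume that $h\ge1$, and let $P$ be a tableau whose list begins with this prefix followed by $\partial_{ij}$. An earlier move $\partial_{h-1,b}$, with $b\le j$, has produced a letter $h-1$, which is still present. Also, $P$ has an entry $b$ in row $h-1$. By looking up its column, we see that each row $a<h-1$ has an entry less than $j$. All moves that change a letter less than $j$ have already been made. Hence $w$ contains at least $\sum_{a\le b'<j}p_{ab'}\ge1$ letters $a$, which proves the claim.

Setting $w_v=j$ to zero leaves these letters in place. By Lemma A.1, there are at most $n\beta_hq^{s+j}N_k$ choices for $(w,v)$. There are $j$ choices for $i$, and at most $a_h(s)$ for the array. Summing over $s$ and then over $j$, the number of edges is at most

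$$
N_k\sum_{h\ge0}\beta_hF(q)^h\sum_{j\ge\max(h,1)}jnq^j
=O(N_k)\Bigl(k+n\sum_{h\ge1}h\beta_h\,(qF(q))^h\Bigr). \tag{10}
$$

Note that $qF(q)\le qF(\sqrt q)=q^{1-\gamma/2}$.

If $\gamma\le3/2$, then $qF(q)\le q^{1/4}$ is bounded away from $1$. The last term in the bracket in (10) is then $O(nqF(q))=O(k)$.

If $\gamma>3/2$, then $q$ is bounded away from $0$, so $n=O(k)$. Put $\kappa=\max(1,q^{1-\gamma/2})$, so that $n\kappa^c\le\max(n,G^{c/2})$. By (8) and (9), the same term is

$$
O(c^2n\kappa^c)=O\bigl((k+k^{\gamma/2})\log^2k\bigr)=O(k^{3\gamma/4}).
$$

**Mixing.** Suppose that $\lambda$ has $h$ rows and degree $k-s$. A tableau in $\mathcal T_k(\lambda)$ is determined by $(p_{ij})_{i<j}$, and $\sum(j-i)p_{ij}=s$. Hence $m_k(\lambda)\le a_h(s)$. Every word of type $\lambda$ contains the letters $0,\dots,h-1$, so Lemma A.1 and (7) give

$$
\frac{\Phi_k}{N_k}\le\sum_{h\ge1}\beta_h\sum_s a_h(s)^2q^s
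\le\sum_{h\ge1}\beta_hG^h\max_s\Pr[Z_h=s]. \tag{11}
$$

If $\gamma\le1/2$, then this is $O(cG^c)=O(k)$, by (8) and (9).

If $\gamma>1/2$, then $q$ lies in a fixed compact subinterval of $(0,1)$. In this case $c=\Theta(\log k)$, and both $G$ and $\max_s\Pr[Y_0=s]$ are bounded away from $1$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): if $h$ independent integer random variables each take every value with probability at most $1-\eta$, then their sum takes every value with probability $O(1/\sqrt{\eta h})$. By (9), the right hand side of (11) is therefore

$$
O\Bigl(\sum_{h\ge1}\frac{\beta_hG^h}{\sqrt h}\Bigr)=O\Bigl(\frac{G^c}{\sqrt c}\Bigr)=O\Bigl(\frac{k^\gamma}{\sqrt{\log k}}\Bigr). \qquad ∎
$$

## B. Subgroups That Fix a Vector in a Steep Specht Module

In this appendix, $\theta$ and $L$ are fixed, and all asymptotic estimates depend only on them. A steep partition $\lambda\vdash n$ has $O(\log n)$ rows and satisfies $\lambda_0\ge(1-\theta)(n-L)$. For $r\ge1$, its parts that are less than $r$ have sum $O(r)$.

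**Lemma B.1.** *If $X\subseteq[n]$ has more elements than $\lambda$ has rows, then every vector of $M^\lambda$ that is fixed by $\operatorname{Alt}(X)$ is fixed by $\operatorname{Sym}(X)$.*

*Proof.* Such a vector is the sum of a symmetric and an alternating vector for $\operatorname{Sym}(X)$. Every word of type $\lambda$ has two equal letters in $X$, so the alternating vector is zero. ∎

**Lemma B.2.** *There is an $n_0$ with the following property. Suppose that $n\ge n_0$, that $\lambda\vdash n$ is steep, and that $H\le S_n$ fixes a non-zero vector of $[\lambda]$ and has order at least $\lambda!$. Then $H$ has an orbit $X$ of maximum size such that $\operatorname{Alt}(X)\le H$ and $|X|$ exceeds the number of rows of $\lambda$.*

*Proof.* The $3$-cycles in $H$ generate a product of alternating groups on disjoint sets of size at least $3$. We call these sets, together with the remaining single points, *clusters*. They are permuted by $H$.

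Put $r=\lceil n^{2/3}\rceil$, and call a cluster *large* if it has more than $r$ points. Let $\mu_0\ge\dots\ge\mu_{t-1}$ be the sizes of the large clusters, and let $u$ be the number of points outside them. Note that $t\le n^{1/3}$.

**Step 1: We bound the order of $H$.** Suppose that there are $u_1$ singleton clusters, and let $H_1$ be the subgroup that fixes all other points. Then

$$
[H:H_1]\le\prod_K\bigl(n\cdot|K|!\bigr),
$$

where $K$ ranges over the clusters that are not singletons.

The group $H_1$ acts faithfully on $u_1$ points and contains no $3$-cycle. We recall Bochert's argument that it has a base of size at most $u_1/2$, where a base is a set whose pointwise stabiliser is trivial. Suppose that a smallest base $\Delta$ is larger than this. Its complement is not a base, so some $g\ne1$ is supported in $\Delta$. Choose a point $v$ that $g$ moves. Some $g'\ne1$ fixes $\Delta\setminus\{v\}$ pointwise, and it must move $v$. The supports of $g$ and $g'$ meet only in $v$, so their commutator is a $3$-cycle, which is a contradiction. Hence $|H_1|\le n^{u_1/2}$.

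We now share the resulting bound for $\log|H|$ between the points. A singleton contributes $\frac12\log n$. A point in a cluster of size $j\ge3$ contributes $\log(n\cdot j!)/j$. This is at most $\frac7{12}\log n$ if $j\le n^{1/4}$, and it is $\log j-1+o(1)$ otherwise. Every point outside the large clusters therefore contributes at most $\log r-1+o(1)$, and

$$
\log|H|\le\sum_{i<t}\mu_i\log\mu_i+u\log r-n+o(n). \tag{12}
$$

**Step 2: We compare the cluster sizes with $\lambda$.** By Lemma B.1, the vector that $H$ fixes is also fixed by the full symmetric group of every large cluster. Young's rule then gives

$$
\mu_0+\dots+\mu_i\le\lambda_0+\dots+\lambda_i\qquad(i<t). \tag{13}
$$

Extend $\mu$ to a partition $\tilde\mu$ of $n$ by appending parts equal to $r$ and at most one smaller part. Form $\tilde\lambda$ from $\lambda$ by deleting the parts that are less than $r$ and adding their sum to $\lambda_0$.

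Then $\tilde\lambda$ dominates $\tilde\mu$. For the first $t$ partial sums, this follows from (13). After that, every part of $\tilde\mu$ is at most $r$, whereas every non-zero part of $\tilde\lambda$ is at least $r$.

Since $r\log n=o(n)$, Stirling's formula, (12) and $|H|\ge\lambda!$ give

$$
\sum_i\tilde\lambda_i\log\tilde\lambda_i\le\sum_i\tilde\mu_i\log\tilde\mu_i+o(n).
$$

The sequence $\log\tilde\mu_i$ is non-increasing, so dominance and summation by parts give

$$
\sum_i\tilde\mu_i\log\tilde\mu_i\le\sum_i\tilde\lambda_i\log\tilde\mu_i .
$$

The Kullback–Leibler divergence of $\tilde\lambda/n$ from $\tilde\mu/n$ is thus $o(1)$. By Pinsker's inequality, $\|\tilde\lambda-\tilde\mu\|_1=o(n)$. Hence $\|\lambda-\tilde\mu\|_1=o(n)$.

**Step 3: We find the orbit.** By steepness,

$$
\sum_i\max(0,\tilde\mu_{i+1}-\theta\tilde\mu_i)\le L+2\|\lambda-\tilde\mu\|_1=o(n).
$$

Two consecutive parts equal to $j$ contribute $(1-\theta)j$ to this sum. The parts of $\tilde\mu$ that occur more than once therefore have total size $o(n)$. In particular, $u=o(n)$.

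An orbit of $H$ either lies outside the large clusters or is a union of large clusters of equal size. Hence every orbit that is not a single large cluster has size $o(n)$. Since $\tilde\mu_0\ge(1-\theta)n-o(n)$, the largest cluster is an orbit of maximum size, and it has the required properties. ∎

*Proof of Theorem 6.5.* We take $B=n_0!$ and use induction on $n$. The result is clear if $n<n_0$ or $|H|\le\lambda!$.

Otherwise, let $X$ be the orbit from Lemma B.2, let $Y=[n]\setminus X$, and let $K$ be the group that $H$ induces on $Y$. Then $|H|\le|X|!\,|K|$, and every orbit of $K$ has size at most $|X|$. By Lemma B.1, the vector that $H$ fixes is fixed by $\operatorname{Sym}(X)\times K$.

By Pieri's rule, the $\operatorname{Sym}(X)$-fixed subspace of $[\lambda]$ is a sum of $\operatorname{Sym}(Y)$-modules $[\nu]$, where $\lambda/\nu$ is a horizontal strip of size $|X|$. Hence $K$ fixes a non-zero vector $y$ in one such $[\nu]$. The diagram of $\nu$ contains that of $\lambda^-=(\lambda_1,\lambda_2,\dots)$, and it has $e=\lambda_0-|X|\ge0$ further boxes.

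For each subset $D\subseteq Y$ of size $e$, let $U_D$ be the $[\lambda^-]$-isotypic component of $[\nu]$ under $\operatorname{Sym}(Y\setminus D)$. It is non-zero by the branching rule. The spaces $U_D$ are permuted by $\operatorname{Sym}(Y)$, so they span the irreducible module $[\nu]$. For some $D$, the orthogonal projection of $y$ onto $U_D$ is therefore non-zero.

This projection is fixed by the pointwise stabiliser $K_{(D)}$. It follows that $K_{(D)}$ fixes a non-zero vector of $[\lambda^-]$. Since $\lambda^-$ is steep, induction gives $|K_{(D)}|\le B\,(\lambda^-)!$. Moreover, $[K:K_{(D)}]\le|X|^e$, by the bound on the orbits of $K$. Consequently,

$$
|H|\le|X|!\,|X|^e\,B\,(\lambda^-)!\le B\,\lambda_0!\,(\lambda^-)!=B\,\lambda!.
$$

This gives the lower bound for $\delta_\lambda$. The upper bound holds because $[\lambda]\subseteq M^\lambda$. ∎

## C. The Contribution of the Steep Partitions

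*Proof of Proposition 6.6.* We use the notation of Appendix A. Here $q$ lies in a fixed compact subinterval of $(0,1)$. Hence $k=\Theta(n)$ and $c=\Theta(\log n)$, and the variables $Y_i$ have bounded mean and variance.

Fix constants $0<\varepsilon\le1/2$ and $\theta<1$ such that $q(1+\varepsilon)/(1-\varepsilon)\le\theta$ on this interval. Put

$$
\bar\mu_i=n(1-q)q^i=\Theta(q^{i-c}),\qquad g_i=\tfrac12(1-\theta)\bar\mu_i .
$$

**Step 1: We describe the type of a typical word.** Let $0\le s\le\log^2n$ and $t=k-s$. Let $w$ be a uniformly random word of degree $t$, with type $\mu$. Counting words gives

$$
\Pr[w_1=i]=\frac{n-1}{n-1+t-i}\cdot\frac{N_{t-i}}{N_t},
$$

$$
\Pr[w_1=w_2=i]=\frac{(n-1)(n-2)}{(n-1+t-2i)(n-2+t-2i)}\cdot\frac{N_{t-2i}}{N_t}.
$$

For $0\le j=O(\log^2n)$, multiplying the ratios of consecutive dimensions gives

$$
N_{k-j}=q^jN_k\bigl(1+O(\log^4n/n)\bigr). \tag{14}
$$

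For $i\le c$, the expectations of $\mu_i$ and $\mu_i(\mu_i-1)$ are therefore $\bar\mu_i$ and $\bar\mu_i^2$, each with relative error $O(\log^4n/n)$. Hence

$$
\mathbb E\bigl[(\mu_i/\bar\mu_i-1)^2\bigr]=O\bigl(q^{c-i}+\log^4n/n\bigr).
$$

Let $h_0=c-D$, where $D$ is a sufficiently large integer constant. By Markov's inequality and a union bound, with probability at least $3/4$ we have

$$
|\mu_i/\bar\mu_i-1|\le\varepsilon\quad\text{for all } i\le h_0. \tag{15}
$$

Also, $\Pr[w_1\ge i]=N_{t-i}/N_t\le q^i$ for every $i$. The expectation of $\sum_{i>h_0}(i-h_0)\mu_i$ is thus at most $n\sum_{i>h_0}q^i=O(1)$. For a suitable integer constant $L_0$, with probability at least $3/4$ we have

$$
\sum_{i>h_0}(i-h_0)\mu_i\le L_0. \tag{16}
$$

Call a type *good* if it satisfies (15) and (16). At least half of the words of degree $k-s$ have a good type.

**Step 2: We sort the good types into steep partitions.** Let $h=h_0-D'$, where the integer constant $D'$ is so large that

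$$
\bar\mu_h>2L_0\qquad\text{and}\qquad\sum_{i<h}\frac{\mathbb E Y_i}{g_i}\le\frac14. \tag{17}
$$

Let $\mu$ be a good type, and let $\lambda$ be its decreasing rearrangement. By (15), we have $\mu_{i+1}\le\theta\mu_i$ for $i<h_0$. By (16), every $\mu_i$ with $i>h_0$ is at most $L_0<\mu_h$, and it is zero if $i>h_0+L_0$.

It follows that $\lambda_i=\mu_i$ for $i\le h$, and that $\sum_{i\ge h}\lambda_i$ is at most a constant $L$. Hence $\lambda$ is $(\theta,L)$-steep, and

$$
\lambda_i-\lambda_{i+1}\ge g_i\qquad(i<h). \tag{18}
$$

Each $\lambda$ arises from at most $(D'+L_0)!$ good types, over all degrees. We also have $\binom n\lambda=\binom n\mu$ and $\deg\lambda\le\deg\mu$.

**Step 3: We construct many tableaux.** Let $b(s)$ be the number of tuples of partitions $(\alpha^0,\dots,\alpha^{h-1})$ of total size $s$ such that $|\alpha^i|\le g_i$ for all $i$. We claim that $m_k(\lambda)\ge b(s)$ whenever $\lambda$ comes from a good type $\mu$ of degree $k-s$.

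To see this, first fill each row $i$ of $\lambda$ with the entry $i$. For $i<h$, add the parts of $\alpha^i$, in increasing order, to the last entries of row $i$. By (18), the boxes that are changed have no box below them, so the filling remains semistandard. Finally, add $\deg\mu-\deg\lambda$ to the last entry of the last row. The entries now sum to $k$, and different tuples give different tableaux.

Combining the three steps with (14), we obtain

$$
\sum_{\lambda\ \text{steep}}m_k(\lambda)^2\binom n\lambda=\Omega\Bigl(N_k\sum_{s\le\log^2n}b(s)^2q^s\Bigr). \tag{19}
$$

**Step 4: We estimate the sum.** Let $\mathcal E$ be the event that $Y_i\le g_i$ for all $i<h$. As in (7), we have

$$
b(s)^2q^s=G^h\Pr[Z_h=s\text{ and }\mathcal E]^2 .
$$

By (17) and Markov's inequality, $\Pr[\mathcal E]\ge3/4$. By Chebyshev's inequality, $Z_h$ lies with probability at least $3/4$ in a set of $O(\sqrt h)$ integers, all of which are $O(h)$. For large $n$, this set is contained in $[0,\log^2n]$. The probabilities $\Pr[Z_h=s\text{ and }\mathcal E]$ sum to at least $1/2$ over it, so the Cauchy–Schwarz inequality gives

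$$
\sum_{s\le\log^2n}b(s)^2q^s=\Omega\bigl(G^h/\sqrt h\bigr).
$$

Since $h=c-O(1)$, this is $\Omega(k^\gamma/\sqrt{\log k})$ by (8). Substituting into (19) completes the proof. ∎
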